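# Non-Acceleration of Kinetic Langevin Splittings from Warm Starts and under Target-Dependent Tuning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bou-Rabee proved that the six Strang splittings of kinetic Langevin dynamics are not accelerated on smooth strongly log-concave targets, provided that the tuning is chosen before the target and the initial state is adversarial. We remove both provisos, together with the restriction to Strang splittings. For every splitting scheme, every large condition number $\kappa$ and every dimension $d\ge2$, we construct one target on which all admissible tunings in a prescribed step-size range need $\Omega(\kappa)$ steps to approach their invariant law. This holds from a $2$-warm start and from the mode. For OBABO, the warm mixing time at accuracy $\varepsilon$ exceeds $\frac{\kappa-24}{48}\log\frac1{\sin\pi\varepsilon}$ for all $h<2$ and all frictions, which is optimal up to a logarithm. We also construct a smooth strongly convex potential on which no tuning that is accelerated on the standard Gaussian has an invariant law. The proofs use a numerical resonance to build a trap that is arbitrarily cheap to enter from the minimizer and expensive to leave.

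## 1. Introduction

### 1.1. Motivation

The kinetic Langevin dynamics
$$dX_t=V_t\,dt,\qquad dV_t=-\nabla U(X_t)\,dt-\gamma V_t\,dt+\sqrt{2\gamma}\,dW_t \tag{1.1}$$
preserves the Gibbs measure $\mu\propto e^{-U(x)-|v|^2/2}$. If the Hessian of $U$ has spectrum in $[1,\kappa]$ and $\gamma$ is of order one, it relaxes in time of order one [4]. Splitting integrators are stable on Gaussian targets for steps up to order $\kappa^{-1/2}$, so one may hope for mixing in about $\sqrt\kappa$ steps.

Bou-Rabee [2, Theorem 1.1 and Section 6] found an obstruction. Take a Strang splitting, a constant $C>(3+\sqrt5)^2$, a condition number $\kappa\ge2C$, and a tuning that is stable on quadratics. Then either some Gaussian target has convergence factor at least $(\kappa-C)/(\kappa+C)$, or some potential has an attracting numerical cycle. After dilation by $R$, a chain started on that cycle stays away from equilibrium for $e^{cR^2}$ steps.

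In that theorem the target is chosen after the tuning, and the initial state is chosen after both. Nothing is asserted about the stationary mass of the cycle, which a reasonably initialized chain might never visit. Warm starts and target-dependent parameters are accordingly left open in [2, Section 7], and an extension to other integrators is conjectured there.

**Question.** Can some splitting scheme reach its invariant law in $o(\kappa)$ steps if it is given a warm start and is tuned with full knowledge of the target?

### 1.2. Contributions

We answer this question negatively. Theorem 1.1 strengthens the dichotomy of [2] in three ways.

1. A single target works for all tunings at once.
2. The lower bounds hold from a $2$-warm start and from the mode, and they are of order $\kappa$ at fixed accuracy.
3. The scheme may have any fixed number of stages and any order. It need not reduce to a heavy-ball recursion.

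The main new step is to locate the invariant law. For each accelerated tuning we construct a trapping region that can be reached from the minimizer with arbitrarily little noise. A flux balance then shows that the invariant law gives exponentially small mass to the bulk of the target. This estimate survives perturbation of the tuning and arbitrary changes of the potential at much smaller and much larger scales. Traps for different tunings can therefore be nested in one potential.

### 1.3. Setting and notation

Let $\mathcal U_\kappa^d$ be the set of $U\in C^\infty(\mathbb R^d)$ with $I\preceq\nabla^2U\preceq\kappa I$. It is preserved by the dilation $U_R(x)=R^2U(x/R)$. We write $B_r$ for the closed ball of radius $r$ about the origin, $\rho$ for the spectral radius, and $W_2$ for the Wasserstein distance. Total variation distance takes values in $[0,1]$.

The elementary steps are
$$\mathsf A_t(x,v)=(x+tv,v),\qquad \mathsf B_t(x,v)=(x,v-t\nabla U(x)),$$
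$$\mathsf O_t(x,v)=\bigl(x,\ e^{-\gamma t}v+\sqrt{1-e^{-2\gamma t}}\,\xi\bigr),$$
where $\xi$ is a fresh standard Gaussian vector, and $\mathsf U_t$, which solves (1.1) exactly for time $t$ with the force omitted.

A *splitting scheme* is a finite word in the letters $\mathsf A,\mathsf B,\mathsf O$, or in the letters $\mathsf U,\mathsf B$. Each letter carries a fixed weight $w$ and is run for time $wh$. The weights of each type sum to one. Those of $\mathsf O$ and $\mathsf U$ are positive, and those of $\mathsf A$ and $\mathsf B$ may have either sign. This covers high-order compositions and unadjusted generalized HMC with a fixed number of leapfrog steps. The *standard schemes* are UBU and the six Strang splittings OBABO, BAOAB, ABOBA, OABAO, AOBOA and BOAOB.

Let $Q^U_{h,\gamma}$ be the transition kernel. On the potential $\lambda x^2/2$, the noise-free step is a $2\times2$ matrix $M_\lambda$. A tuning $(h,\gamma)$ is *admissible* if $\rho(M_1)<1$ and the invariant law of the chain on the standard Gaussian target is nondegenerate. For the standard schemes the second condition follows from the first, by Lemma 2.2. For OBABO, BAOAB, ABOBA and OABAO, admissible means $h<2$. Every numerically stable tuning in the sense of [2] is admissible.

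If $Q$ has a unique invariant law $\Pi$, set
$$\Delta(n)=\sup_{\nu\le2\Pi}\|\nu Q^n-\Pi\|_{\rm TV},\qquad t_{\rm warm}(\varepsilon)=\inf\{n\ge1:\Delta(n)\le\varepsilon\},$$
where $\nu$ ranges over probability measures. Note that $\Delta\le\frac12$. Define $t_{\rm mode}(\varepsilon)$ in the same way for the chain started at $(\arg\min U,0)$. Both times are infinite by convention if there is no unique invariant law.

### 1.4. Main results

**Theorem 1.1 (One target for all tunings).** For every splitting scheme there are constants $0<C_\star<\kappa_\star$ with the following property. For the standard schemes one may take $C_\star=24$ and $\kappa_\star=30$.

Let $\kappa\ge\kappa_\star$, $d\ge2$ and $H>0$, and put
$$q=\frac{\kappa-C_\star}{\kappa+C_\star}.$$
There exist an even potential $U\in\mathcal U_\kappa^d$, constants $c_0,C_0>0$, and numbers $\eta_R$ tending to zero as $R\to\infty$, such that for every $R\ge1$ and **every** admissible $(h,\gamma)$ with $h\le H$, the kernel $Q=Q^{U_R}_{h,\gamma}$ has a unique invariant law $\Pi$, and the following holds for all $n\ge1$.

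**(Q)** If $\rho(M_1)>q$, then
$$\Delta(n)\ge\frac1\pi\arcsin(q^n)-\eta_R,\qquad \|\delta_0Q^n-\Pi\|_{\rm TV}\ge\frac{q^{2n}}5-\eta_R .$$

**(C)** If $\rho(M_1)\le q$, then $W_2(\delta_0,\Pi)\le C_0R$ and
$$\Delta(n)\ge\frac12-\frac{C_0^n}{R},\qquad \|\nu Q^n-\Pi\|_{\rm TV}\ge1-C_0ne^{-c_0R^2}.$$
Here $\nu$ is either the Gibbs measure of $U_R$ or any $\delta_z$ with $|z|\le c_0R$.

When $d\ge3$, one may take $\eta_R=0$.

In case (C), the metastability of [2] thus occurs at the mode and even at the exact target law. For OBABO, BAOAB, ABOBA and OABAO, the choice $H=2$ covers all admissible tunings.

**Corollary 1.2 (Mixing time lower bounds).** In the setting of Theorem 1.1, let $\varepsilon\in(0,\frac12)$. There is a target in $\mathcal U_\kappa^d$ on which every admissible tuning with $h\le H$ satisfies
$$t_{\rm warm}(\varepsilon)>\frac{\kappa-C_\star}{2C_\star}\log\frac1{\sin\pi\varepsilon},\qquad t_{\rm mode}(\varepsilon)>\frac{\kappa-C_\star}{4C_\star}\log\frac1{5\varepsilon}.$$

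**Corollary 1.3 (Sharpness).** There is a universal constant $C$ such that OBABO satisfies, for $\kappa\ge30$, $d\ge2$ and $\varepsilon\in(0,\frac12)$,
$$\frac{\kappa-24}{48}\log\frac1{\sin\pi\varepsilon}\ \le\ \sup_{U\in\mathcal U_\kappa^d}\ \inf_{0<h<2,\ \gamma>0}t_{\rm warm}(\varepsilon)\ \le\ C\kappa\log\frac{\kappa d}\varepsilon .$$

The same construction gives two further statements about the tunings in case (C).

**Theorem 1.4 (Warm metastability and loss of equilibrium).** Let the scheme, $\kappa$, $d$ and $q$ be as in Theorem 1.1.

(i) For each admissible tuning with $\rho(M_1)\le q$ there are $c,C>0$ such that, for every large $R$, some target in $\mathcal U_\kappa^d$ has a unique invariant law $\Pi$ with
$$W_2(\delta_0,\Pi)\le CR,\qquad \Delta(n)\ge\tfrac12-Cne^{-cR^2}\quad(n\ge1).$$

(ii) There is a single $U_\infty\in\mathcal U_\kappa^d$ such that $Q^{U_\infty}_{h,\gamma}$ has no invariant probability law for any $(h,\gamma)$ with $\rho(M_1)\le q$.

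For example, OBABO with $\gamma=1$ and $h\le1$ has $\rho(M_1)=e^{-h/2}$. It therefore has no invariant law on $U_\infty$ when $96/(\kappa-24)\le h\le1$. For large $\kappa$, this range begins far below the linear stability limit $2/\sqrt\kappa$.

### 1.5. Related work

The dilation device and the division into a quadratic and a cycling case come from [2], which builds on the polygonal heavy-ball cycles of Goujaud, Taylor and Dieuleveut [7]. Sharma [13] extended fixed-parameter, cold-start non-acceleration, in Wasserstein distance, to samplers with heavy-ball structure, UBU among them.

In optimization, Hernanz [8] and Pasechnyuk-Vilensky and Takáč [11] use decaying spirals to bound heavy-ball rates, and [8] determines the optimal asymptotic constant. The orbits in Lemma 3.4 have the same form as those spirals. We need them to expand as well as contract, and to be transversally stable. We have not optimized our constant. One-dimensional cycles are constructed in [5, 10]. Step-size resonances are a known artifact in molecular dynamics [12], and the comparison of entry and exit costs is a standard idea of Freidlin–Wentzell theory [6].

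Some positive results concern other chains or other notions of convergence. Altschuler, Chewi and Zhang [1] obtain $\kappa^{5/6}$ dependence for approximating the target with a randomized midpoint method. Bou-Rabee [3] proves an accelerated bound for a Metropolized OBABO chain under a Hessian-Lipschitz condition. He also proves accelerated entropy decay for unadjusted OBABO, up to an error involving moments of the chain.

### 1.6. Organization of the paper

Section 2 collects general facts about splitting schemes. Section 3 constructs the traps, and Section 4 proves the lower bounds. Section 5 proves Corollary 1.3. One ingredient, Proposition 3.2, is proved first for the standard schemes and is extended to all schemes in Section 6. Section 7 discusses the scope of the results.

## 2. Splitting schemes as controlled recursions

Put $\tau=\gamma h$, $\beta=e^{-\tau}$ and $p=(h,\tau)$. One step is a map $z\mapsto\Phi_U(z,\xi)$ with $\xi$ standard Gaussian. We write $\Phi_U^n$ for the $n$-step map and $F_U=\Phi_U(\cdot,0)$.

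A letter $\mathsf U$ of weight $w$ has mean $\bigl(x+h\frac{1-e^{-w\tau}}\tau v,\ e^{-w\tau}v\bigr)$. Its covariance in each coordinate is
$$2\tau\int_0^w\Bigl(h\tfrac{1-e^{-\tau u}}\tau,\ e^{-\tau u}\Bigr)^{\otimes2}du,$$
and we generate its noise with the symmetric square root of this matrix. All coefficients of all letters then extend continuously to $p\in[0,\infty)\times[0,\infty]$. We call $p$ *fast* if $\rho(M_1)\le q$, allowing $\tau=\infty$.

Outside Section 5, all potentials are even and have $\kappa$-Lipschitz gradient. For $h\le H$, the state after each letter of a step vanishes at $(z,\xi)=(0,0)$ and is $L$-Lipschitz for the norm $|z|+|\xi|$. The constant $L\ge1$ depends only on the scheme, $\kappa$ and $H$. Moreover,
$$\Phi_{U_R}(Rz,R\xi)=R\,\Phi_U(z,\xi). \tag{2.1}$$

**Lemma 2.1.** Let $T(\lambda)=\operatorname{tr}M_\lambda$ and $s=1+\beta-T(1)$.

(i) We have $\det M_\lambda=\beta$ and $T(\lambda)=P_\tau(h^2\lambda)$. The polynomial $P_\tau$ has degree at most the number of $\mathsf B$ letters and depends continuously on $\tau$. It satisfies $P_\tau(0)=1+\beta$ and $P_0'(0)=-1$.

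(ii) If $p$ is fast, then $s\kappa\ge C_\star(1-\beta)$.

(iii) The fast parameters with $h\le H$ form a compact set $\mathcal F_H$. They satisfy $h>0$ and $\tau>0$, and also $\tau<\infty$ for words in $\mathsf U,\mathsf B$.

*Proof.* (i) Multiply the triangular matrices of the letters in the coordinates $(x,hv)$. At $\tau=0$, the coefficient of $h^2\lambda$ in the trace is minus the product of the total drift weight and the total kick weight.

(ii) If $\zeta_1,\zeta_2$ are the eigenvalues of $M_1$, then $s=(1-\zeta_1)(1-\zeta_2)>0$ and
$$\frac{2(1-\beta)}s=\frac{1+\zeta_1}{1-\zeta_1}+\frac{1+\zeta_2}{1-\zeta_2}\le2\,\frac{1+q}{1-q}=\frac{2\kappa}{C_\star}.$$

(iii) The spectral radius is continuous. In each excluded case, either the determinant is one or the position does not move, so $\rho(M_1)\ge1$. ∎

Call a potential $V$ *controllable* if $\Phi_V^2(0,\cdot)$ maps onto phase space.

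**Lemma 2.2.** Let $h,\tau>0$, with $\tau<\infty$ for words in $\mathsf U,\mathsf B$.

(i) For a word in $\mathsf U,\mathsf B$, every $V$ is controllable. For a word in $\mathsf A,\mathsf B,\mathsf O$, choose two $\mathsf O$ letters within the first two steps. Let $\Theta(v)$ be the position, at the second letter, of the noise-free path that leaves the first in the state $(0,v)$. If $\Theta$ is onto, then $V$ is controllable.

(ii) The potential $\lambda x^2/2$ is controllable for all but finitely many $\lambda$.

(iii) For the standard schemes every $V$ is controllable, provided for BAOAB and OABAO that $h^2\operatorname{Lip}(\nabla V)<4$.

*Proof.* (i) The noise of a $\mathsf U$ letter can produce any state, and that of an $\mathsf O$ letter can produce any velocity. So every state can be produced after a $\mathsf U$ letter, or after the second $\mathsf O$ letter. Each later letter, with its noise, maps phase space onto itself.

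(ii) For a word in $\mathsf A,\mathsf B,\mathsf O$, some stretch between cyclically consecutive $\mathsf O$ letters has nonzero total $\mathsf A$-weight. For this stretch $\Theta(v)=h\,g(h^2\lambda)v$, where $g$ is a polynomial with $g(0)\ne0$.

(iii) Take the stretch that contains the $\mathsf A$ letters. For BAOAB and OABAO, $\Theta(v)=hv-\frac{h^2}2\nabla V(hv/2)$, which is onto by the contraction principle. For the other four Strang splittings, $\Theta(v)=hv$. ∎

Let $\Sigma_n$ be the $n$-step covariance matrix of the chain on $x^2/2$. By the Cayley–Hamilton theorem, admissibility implies $\Sigma_n\succ0$ for $n\ge2$.

**Lemma 2.3.** Let $U\in\mathcal U_\kappa^d$ be even with $\sup_x|\nabla U(x)-x|\le b$, and let the tuning be admissible with $h\le H$. Then the chain has a unique invariant law $\Pi$. This law is symmetric under $z\mapsto-z$, and
$$W_2(\delta_0,\Pi)\le C(1+b)\sum_{n\ge0}\|M_1^n\|,$$
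where $C$ depends only on the scheme, $\kappa$, $H$ and $d$.

*Proof.* One step is the step on $|x|^2/2$ plus an error of size at most $Cb$. Starting from $0$, this bounds the $L^2$ norm of $Z_n$ by the stated quantity. The Krylov–Bogoliubov theorem gives an invariant law with the same bound.

For fixed $z$, the smooth map $\Phi_U^2(z,\cdot)$ is a bounded perturbation of a surjective affine map, so it is onto by Brouwer's theorem. Given $z$ and $z'$, Sard's theorem provides a point that is a regular value of both maps. Near this point, both $\delta_zQ^2$ and $\delta_{z'}Q^2$ dominate a positive multiple of Lebesgue measure. These two laws are therefore never mutually singular.

Two distinct invariant laws would yield two mutually singular ones, by the Jordan decomposition. There would then be a set $A$ and states $z,z'$ with $Q^2(z,A)=1$ and $Q^2(z',A)=0$, which is impossible. Symmetry follows from uniqueness because $\Phi_U$ is odd. ∎

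## 3. Deterministic resonances and traps

In this section $d=2$, and we identify $\mathbb R^2$ with $\mathbb C$. Let $\mathcal H$ be the set of homogeneous potentials $V(re^{i\alpha})=r^2\phi(\alpha)$, with $\phi$ smooth and $\pi$-periodic, whose Hessian has spectrum in the open interval $(1,\kappa)$ away from the origin. We give $\mathcal H$ the $C^2$ norm of $\phi$. In the polar frame,
$$\nabla^2V=\begin{pmatrix}2\phi&\phi'\\ \phi'&2\phi+\phi''\end{pmatrix}. \tag{3.1}$$
For $V\in\mathcal H$, the map $\Phi_V$ is positively homogeneous of degree one.

**Definition 3.1.** A parameter $p$ is *resonant* if there are an integer $m\ge1$ and a continuous curve
$$t\mapsto(V_t,z_t,\varrho_t)\in\mathcal H\times(\mathbb R^4\setminus\{0\})\times(0,\infty),$$
defined near some $t_*$, such that the maps $F_t=F_{V_t}$ have the following properties.

- **(a)** $F_t^m(z_t)=\varrho_tz_t$, and $\varrho_t-1$ takes both signs in every neighborhood of $t_*$.
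- **(b)** The derivative $DF_t^m(z)$ exists and is jointly continuous near $(t_*,z_{t_*})$. At that point it has the simple eigenvalue $1$, and its other eigenvalues lie in the open unit disc.
- **(c)** $V_t$ is controllable for $t\ne t_*$.

**Proposition 3.2.** For each scheme there are $C_\star$ and $\kappa_\star\ge30$, with $\kappa_\star>C_\star$, such that every fast parameter is resonant when $\kappa\ge\kappa_\star$. For the standard schemes, $C_\star=24$ and $\kappa_\star=30$ suffice.

The next two lemmas prove this for the standard schemes. The first applies to every scheme.

**Lemma 3.3.** If $p$ is fast and $|T(\lambda)|>1+\beta$ for some $\lambda\in[1,\kappa]$, then $p$ is resonant.

*Proof.* Since $\rho(M_1)<1$, the polynomial $T^2-(1+\beta)^2$ is negative at $1$. It therefore changes sign at some $t_*\in(1,\kappa)$. The eigenvalues of $M_{t_*}$ are $1,\beta$ or $-1,-\beta$. For $t$ near $t_*$, the leading eigenvalue $\zeta_t$ of $M_t$ is real and simple. Since $|T(t)|=|\zeta_t|+\beta/|\zeta_t|$, the function $\zeta_t^2-1$ changes sign at $t_*$.

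Choose a controllable curvature $\lambda'\in(1,\kappa)$ with $\rho(M_{\lambda'})<1$. Take $V_t=\frac12(tx_1^2+\lambda'x_2^2)$, $m=2$ and $\varrho_t=\zeta_t^2$, and let $z_t$ be the leading eigenvector in the $(x_1,v_1)$ plane. Then (a) and (b) hold, and (c) follows from Lemma 2.2(ii). ∎

**Lemma 3.4.** Consider a standard scheme with $C_\star=24$ and $\kappa\ge30$. If $p$ is fast and $|T|\le1+\beta$ on $[1,\kappa]$, then $p$ is resonant.

*Proof.* After a cyclic shift of the word, the noise-free step consists of $v\mapsto\beta_1v-b_1\nabla V(x)$ followed by $(x,v)\mapsto(x+a_1v,\beta_2v)$, where $\beta_1\beta_2=\beta$. Hence $s=a_1b_1$ and $T(\lambda)=1+\beta-s\lambda$. The hypotheses and Lemma 2.1(ii) give
$$24(1-\beta)\le s\kappa\le2(1+\beta). \tag{3.2}$$
In particular $\beta>0$. In the variables $(x,\,x-a_1v/\beta_2)$, the step becomes the heavy-ball recursion
$$x_{k+1}=(1+\beta)x_k-\beta x_{k-1}-s\nabla V(x_k). \tag{3.3}$$
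The cyclic shift is a conjugation by a homogeneous homeomorphism, which is a local diffeomorphism wherever the force is evaluated away from $0$. So it suffices to check (a) and (b) for (3.3).

*The orbit.* For even $m\ge6$, put $\theta=2\pi/m$. For $t$ near $t_*=1$, define real numbers $a,b$ and a potential $V_t$ by
$$s(a+ib)=1+\beta-te^{i\theta}-\beta t^{-1}e^{-i\theta},\qquad V_t(re^{i\alpha})=r^2\Bigl(\frac a2+\frac bm\sin m\alpha\Bigr).$$
On the rays $\alpha\in\theta\mathbb Z$ we have $\nabla V_t(x)=(a+ib)x$. Thus $x_k=(te^{i\theta})^k$ solves (3.3), which gives (a) with $\varrho_t=t^m$.

*The curvature bounds.* By (3.1), the Frobenius norm of $\nabla^2V_t-aI$ is at most $m|b|$. At $t=1$, (3.2) gives
$$a=\frac{(1+\beta)(1-\cos\theta)}s,\qquad m|b|=\frac{(1-\beta)\,m\sin\theta}s\le\frac{m\sin\theta}{24}\,\kappa<\frac{\pi\kappa}{12}.$$
Let $m$ be the least even integer $m\ge6$ with $a\le2\kappa/3$. Then $a+m|b|<\kappa$.

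If $m=6$, then $a\ge\kappa/4$, so $a-m|b|\ge(\frac14-\frac{\sqrt3}8)\kappa>\kappa/30$. If $m\ge8$, minimality and the inequality $\sin^2\frac\pi m\ge\frac9{16}\sin^2\frac\pi{m-2}$ give $a>3\kappa/8$, so $a-m|b|>\kappa/10$. Thus $V_t\in\mathcal H$ for $t$ near $1$.

*The linearization.* At $t=1$, write $x_k=e^{ik\theta}(1+u_k)$. To first order,
$$e^{i\theta}u_{k+1}+\beta e^{-i\theta}u_{k-1}=\begin{pmatrix}(1+\beta)\cos\theta&(1-\beta)\sin\theta\\(1-\beta)\sin\theta&(1+\beta)\cos\theta\end{pmatrix}u_k .$$
With $y=\zeta+\beta/\zeta$, the characteristic equation of this real recursion is
$$(y-1-\beta)^2\cos^2\theta-(1-\beta)^2\sin^2\theta+(y^2-4\beta)\sin^2\theta=0.$$
Its roots are $y=1+\beta$ and $y=(1+\beta)\cos2\theta$. The multipliers $\zeta$ are therefore $1$, $\beta$, and the roots of $\zeta^2-(1+\beta)\cos(2\theta)\zeta+\beta$. The last two lie in the open unit disc because $|\cos2\theta|<1$. Taking $m$th powers gives (b).

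*Controllability.* For BAOAB and OABAO we have $s=h^2(1+\beta)/2$, so (3.2) gives $h^2\kappa\le4$. Since $\operatorname{Lip}(\nabla V_t)<\kappa$, Lemma 2.2(iii) gives (c) for all the standard schemes. ∎

A trap is obtained by placing an expanding member of the resonant family inside a contracting one.

**Lemma 3.5 (Gluing).** Let $V,V'\in\mathcal H$. There is an even $C^1$ potential $W$, smooth away from $0$ with Hessian spectrum in $(1,\kappa)$, which equals $V$ on $B_1$ and $V'$ outside a larger ball. It satisfies $|\nabla W(x)-\nabla V(x)|\le C\|V-V'\|\,|x|$ with $C$ absolute.

*Proof.* Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Set $W=V+\chi(\epsilon\log|x|)(V'-V)$. Its Hessian is a convex combination of those of $V$ and $V'$, up to a uniform error $O(\epsilon)$. Take $\epsilon\le1$ small. The gradient bound follows by differentiation. ∎

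**Proposition 3.6 (A trap that is cheap to enter).** Let $p$ be resonant. There are a potential $W$ as in Lemma 3.5, an integer $\ell\ge1$, and a compact set $\mathcal T\subset\mathbb R^4\setminus\{0\}$ such that:

(i) $F_W^\ell(\mathcal T)\subset\operatorname{int}\mathcal T$;

(ii) for every $a>0$ there are $k\ge1$ and a control $\xi^*$ with $|\xi^*|\le a$ and $\Phi_W^{k\ell}(0,\xi^*)\in\operatorname{int}\mathcal T$.

*Proof.* Write $z_*=z_{t_*}$. By homogeneity, $z_*$ is the eigenvector of $DF_{t_*}^m(z_*)$ for the eigenvalue $1$. Let $E$ be its invariant complement, with a norm in which this derivative is a strict contraction. Let $\psi$ be the linear form with kernel $E$ and $\psi(z_*)=1$.

On $z_*+E$, consider $\Psi_t=F_t^m/(\psi\circ F_t^m)$. The derivative of $\Psi_{t_*}$ at $z_*$ is the restriction of $DF_{t_*}^m(z_*)$ to $E$. Hence there is a closed ball $\mathcal K\subset z_*+E$ about $z_*$ with the following properties for all $t$ near $t_*$. The function $\psi\circ F_t^m$ is positive on $\mathcal K$, and $\Psi_t$ is a contraction of $\mathcal K$ into its relative interior, with fixed point $z_t/\psi(z_t)$. Let $\mathcal C=\{rz:r>0,\ z\in\mathcal K\}$.

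Choose $t_\pm$ near $t_*$ with $\varrho_{t_-}<1<\varrho_{t_+}$. Let $W$ glue $V_{t_+}$ on the inside to $V_{t_-}$ on the outside. By Lemma 3.5,
$$\sup_{z\ne0}\,|F_W^m(z)-F_{t_*}^m(z)|/|z|\longrightarrow0\qquad\text{as }t_\pm\to t_*.$$
We may therefore fix $t_\pm$ so that $F_W^m(\mathcal C)\subset\operatorname{int}\mathcal C$.

The iterates of $\Psi_{t_\pm}$ converge uniformly on $\mathcal K$ to the fixed point, at which $\psi\circ F^m_{t_\pm}=\varrho_{t_\pm}$. So for a large multiple $\ell$ of $m$,
$$\psi\circ F_{t_+}^\ell\ge2\psi\qquad\text{and}\qquad\psi\circ F_{t_-}^\ell\le\psi/2\qquad\text{on }\mathcal C.$$
The map $G=F_W^\ell$ equals $F_{t_+}^\ell$ near $0$. Also $G-F_{t_-}^\ell$ is bounded, because $\nabla W-\nabla V_{t_-}$ is bounded. Hence there are $0<r_1<r_2$ such that, within $\mathcal C$,
$$\psi\circ G\ge2\psi\ \text{ on }\{\psi\le r_1\},\qquad \psi\circ G<\psi\ \text{ on }\{\psi\ge r_2\}.$$
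Choose $r_3>r_2$ larger than the supremum of $\psi\circ G$ on $\mathcal C\cap\{\psi\le r_2\}$. Then choose $r_0\in(0,r_1)$ smaller than its minimum on $\mathcal C\cap\{r_1\le\psi\le r_3\}$. The set $\mathcal T=\mathcal C\cap\{r_0\le\psi\le r_3\}$ satisfies (i). Moreover, the $G$-orbit of every point of $\mathcal C\cap\{\psi<r_0\}$ enters $\operatorname{int}\mathcal T$.

By (c), $\Phi^2_{V_{t_+}}(0,\xi)=z_{t_+}$ for some $\xi$. For small $\epsilon>0$, homogeneity gives $\Phi_W^2(0,\epsilon\xi)=\epsilon z_{t_+}\in\mathcal C$. Prepend zeros to $\epsilon\xi$ so that its length is a multiple of $\ell$, and append blocks of $\ell$ zeros until the orbit is in $\operatorname{int}\mathcal T$. This control has norm $\epsilon|\xi|$, which proves (ii). ∎

## 4. Proofs of the mixing time lower bounds

### 4.1. From a trap to the invariant law

Say that $U$ *contains* $(W,r)$ *at scale* $S$ if $|\nabla U_{1/S}-\nabla W|\le r$ on $B_{1/r}$.

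**Lemma 4.1.** Let $p$ be resonant, with $W$ from Proposition 3.6. There are a neighborhood $\mathcal O$ of $p$ and constants $r,c,C>0$ with the following property. If $U\in\mathcal U_\kappa^2$ contains $(W,r)$ at a scale $S\ge1$, then for every parameter in $\mathcal O$, every invariant law $\Pi$ of the chain on $U$ satisfies
$$\Pi(B_{rS})\le Ce^{-cS^2}.$$

*Proof.* By compactness, there is $a>0$ such that $\Phi_W^\ell(z,\xi)\in\operatorname{int}\mathcal T$ whenever $z\in\mathcal T$ and $|\xi|\le a$. Take $k$ and $\xi^*$ from Proposition 3.6(ii) with $|\xi^*|\le a/4$.

Trajectories of fixed length depend continuously on the initial state, the control and the parameter, and on the gradient under locally uniform convergence. We can therefore choose $\mathcal O$ and $r\le a/4$ such that $B_r\cap\mathcal T=\varnothing$ and, for all $U$ and parameters as in the statement,

- $\Phi^\ell_{U_{1/S}}(z,\xi)\in\mathcal T$ whenever $z\in\mathcal T$ and $|\xi|\le a$;
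- $\Phi^{k\ell}_{U_{1/S}}(z,\xi)\in\mathcal T$ whenever $|z|\le r$ and $|\xi-\xi^*|\le r$.

Let $Z$ be the stationary chain. By (2.1), $\bar Z=Z/S$ is the chain on $U_{1/S}$ driven by the noise $\xi/S$. Stationarity gives
$$\mathbb P(\bar Z_0\notin\mathcal T,\ \bar Z_{k\ell}\in\mathcal T)=\mathbb P(\bar Z_0\in\mathcal T,\ \bar Z_{k\ell}\notin\mathcal T).$$
The left side is at least
$$\Pi(B_{rS})\,\mathbb P(|\xi-S\xi^*|\le rS)\ \ge\ c'\,\Pi(B_{rS})\,e^{-a^2S^2/8},$$
because this ball of noise values lies in $B_{aS/2}$ and has radius at least $r$. The right side is at most
$$k\,\mathbb P\bigl(|(\xi_1,\dots,\xi_\ell)|>aS\bigr)\le C'e^{-a^2S^2/4}.$$
The lemma follows with $c=a^2/8$. ∎

### 4.2. One potential for all fast tunings

**Proposition 4.2.** There are $c,C>0$ and an even $U\in\mathcal U_\kappa^d$, with $\nabla U(x)-x$ bounded and vanishing on $B_1$, such that
$$\Pi(B_R)\le Ce^{-cR^2} \tag{4.1}$$
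for every $R\ge1$, every $p\in\mathcal F_H$, and every invariant law $\Pi$ of the chain on $U_R$.

*Proof.* First let $d=2$.

*Extension step.* Suppose that $U\in\mathcal U_\kappa^2$ is even and agrees with an element of $\mathcal H$ outside $B_a$. Let $(W,r)$ come from Lemma 4.1, with $W=V_+\in\mathcal H$ on $B_1$. Using a dilate of the gluing in Lemma 3.5, change $U$ outside $B_a$ so that it equals $V_+$ outside some $B_{a'}$. For $S>a'$, replace $V_+$ by $W_S$ outside $B_{a'}$.

The result is even, lies in $\mathcal U_\kappa^2$, and again agrees with an element of $\mathcal H$ outside a ball. Its gradient differs from $\nabla W_S$ by at most $2\kappa a'$, so it contains $(W,r)$ at scale $S$ if $S$ is large. Since $a$ may be enlarged at will, this step can be repeated without disturbing earlier containments.

*Construction.* Start from $\nabla U(x)=\lambda(|x|)x$, where $\lambda$ is smooth, equals $1$ on $[0,1]$, equals $2$ for large arguments, and satisfies $0\le u\lambda'(u)\le1$. The Hessian has spectrum in $[1,3]$. Choose the additive constant so that $U(x)=|x|^2$ far from the origin.

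By Lemma 2.1(iii) and Proposition 3.2, finitely many neighborhoods $\mathcal O_j$ from Lemma 4.1 cover $\mathcal F_H$. Apply the extension step to each pair $(W_j,r_j)$, at a scale $S_j\ge\max(1,1/r_j)$. Further out, glue back to $|x|^2$. Finally, continue with a radial profile whose second derivative decreases from $2$ to $1$ over a bounded interval and then stays equal to $1$.

Now $\nabla U(x)-x$ is bounded, and $U_R$ contains each $(W_j,r_j)$ at scale $RS_j$. Lemma 4.1 gives (4.1).

For $d>2$, add $\frac12\sum_{i\ge3}x_i^2$. The marginal of an invariant law on the first two coordinate pairs is invariant for the planar chain, so (4.1) persists. ∎

We prove Theorem 1.1 for this $U$. Lemma 2.3 gives existence, uniqueness and symmetry of $\Pi$.

Warm starts are produced as follows. Let $f$ be odd with $|f|\le1$. Then $Q^nf$ is odd, so $\nu=(1+\operatorname{sgn}Q^nf)\Pi$ is a probability measure with $\nu\le2\Pi$. It satisfies $\nu Q^nf-\Pi f=\int|Q^nf|\,d\Pi$. Consequently, for the stationary chain and any function $Y$ of $Z_0,\dots,Z_k$ with $|Y|\le1$,
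$$2\Delta(n)\ge\mathbb E[Yf(Z_{k+n})]. \tag{4.2}$$
We will average (4.2) over an independent uniform unit vector $\mathbf e\in\mathbb R^{2d}$. A uniform hyperplane separates two vectors with probability equal to their angle divided by $\pi$. So for $z\ne0$,
$$\mathbb P\bigl(\operatorname{sgn}\langle\mathbf e,z\rangle\operatorname{sgn}\langle\mathbf e,z'\rangle\ne1\bigr)\le\frac{|z-z'|}{|z|}. \tag{4.3}$$

### 4.3. Proof of Theorem 1.1, case (C)

Schur triangularization gives $\|M_1^n\|\le q^n+nLq^{n-1}$ on $\mathcal F_H$. Hence $K=\sup_{\mathcal F_H}\sum_{n\ge0}\|M_1^n\|$ is finite, and Lemma 2.3 gives $W_2(\delta_0,\Pi)\le C_0R$.

Put $c_1=1/(4KL)$ and $c_2=c_1/(4KL)$. Suppose that $|Z_0|\le c_1R$ and that $|\xi_k|\le c_2R$ for $k\le n$. The chain on $|x|^2/2$ then satisfies
$$|Z_k|\le\bigl(\|M_1^k\|+\tfrac14\bigr)c_1R\le\frac R{2L},\qquad k\le n. \tag{4.4}$$
Its intermediate states lie in $B_R$, so it coincides with the chain on $U_R$. The condition on the noise fails with probability at most $Cne^{-cR^2}$. Comparing with (4.1) on the set $B_R$ proves the total variation bound for $\nu=\delta_z$. It also proves the bound for the Gibbs measure, whose density is at most $\kappa^{d/2}$ times the standard Gaussian density.

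For the warm start, write $F=F_{U_R}$ and apply (4.2) with
$$k=0,\qquad f=\operatorname{sgn}\langle\mathbf e,\cdot\rangle,\qquad Y=f(F^n(Z_0)).$$
Since $\mathbb E|Z_n-F^n(Z_0)|\le CnL^n$, inequalities (4.3) and (4.1) give
$$\Delta(n)\ge\frac12-\Pi(B_R)-\frac{CnL^n}R\ge\frac12-\frac{C_0^n}R.\qquad∎$$

### 4.4. Proof of Theorem 1.1, case (Q)

In this case $\Pi$ need not be concentrated where $U_R$ is quadratic, so we treat its inner and outer parts separately. Fix $\eta\in(0,1)$ and $N\ge2$. For $1\le n\le N$, define $\vartheta\in(0,1]$ by $\vartheta^2=(1-q^{2n})/(1-q^{2N})$. We show that for all large $R$, uniformly in the tuning and in $n\le N$,
$$\Delta(n)\ge\frac1\pi\arccos\vartheta-5\eta,\qquad\|\delta_0Q^n-\Pi\|_{\rm TV}\ge\frac{1-\vartheta^2}5-5\eta. \tag{4.5}$$
Case (Q) follows by taking $N$ large and $\eta$ small. Indeed, $1-\vartheta^2\ge q^{2n}-q^{2N}$ for $n\le N$, and both main terms in (Q) are at most $q^N$ for $n>N$.

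*A slow linear observable.* Let $w\in\mathbb C^2$ be an eigenvector of $M_1^\top$ whose eigenvalue has modulus $\rho=\rho(M_1)>q$. Then
$$w^*\Sigma_kw=(w^*\Sigma_1w)\sum_{i<k}\rho^{2i}.$$
The ratio $\sum_{i<n}\rho^{2i}/\sum_{i<N}\rho^{2i}$ is nonincreasing in $\rho$, so $w^*\Sigma_nw\le\vartheta^2w^*\Sigma_Nw$. The real or the imaginary part of $w$ therefore gives, after normalization, a vector $e\in\mathbb R^2$ with
$$e^\top\Sigma_Ne=1,\qquad e^\top\Sigma_ne\le\vartheta^2.$$
Put $\Lambda(z)=e\cdot(x_1,v_1)$.

For the chain $\tilde Z$ on $|x|^2/2$, we can write
$$\Lambda(M_1^n\tilde Z_{N-n})=\Lambda_0+X,\qquad\Lambda(\tilde Z_N)=\Lambda_0+X+X'.$$
Here $\Lambda_0=\Lambda(M_1^N\tilde Z_0)$, and $X,X'$ are independent centered Gaussians, independent of $\tilde Z_0$, with $\operatorname{Var}X'\le\vartheta^2$ and $\operatorname{Var}(X+X')=1$. Since $|\Lambda_0+X|$ stochastically dominates $|X|$,
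$$\begin{aligned}\mathbb E\bigl[\operatorname{sgn}(\Lambda_0+X)\operatorname{sgn}(\Lambda_0+X+X')\mid\tilde Z_0\bigr]&=\mathbb P\bigl(|X'|<|\Lambda_0+X|\ \big|\ \tilde Z_0\bigr)\\&\ge\mathbb P(|X'|<|X|)\ \ge\ \tfrac2\pi\arccos\vartheta.\end{aligned} \tag{4.6}$$

*An almost invariant ball.* Choose $a$ so that $\mathcal G=\{\max_{k\le N}|\xi_k|\le a\}$ has probability at least $1-\eta$. The Lipschitz bound provides $D\ge1$, independent of $R$ and of the tuning, such that on $\mathcal G$:

- all states up to time $N$, intermediate ones included, have norm at most $D(1+|Z_0|)$;
- $|Z_N-F^n(Z_{N-n})|\le D$.

Set $r_0=D/\eta$, $r_{j+1}=D(1+r_j)$ and $J=\lceil1/\eta\rceil$, and let $R\ge r_J$. For some $j<J$ we have $\Pi(B_{r_{j+1}}\setminus B_{r_j})\le\eta$. Put $B=B_{r_j}$.

For the stationary chain, $\mathbb P(\mathcal G,\ Z_0\in B,\ Z_N\notin B)\le\eta$. By stationarity, it follows that $\mathbb P(Z_0\notin B,\ Z_N\in B)\le2\eta$. So outside an event $\mathcal E$ of probability at most $4\eta$, the event $\mathcal G$ occurs and $\mathbf 1_B(Z_0)=\mathbf 1_B(Z_N)$. On $\mathcal G\cap\{Z_0\in B\}$, the chain agrees up to time $N$ with the chain $\tilde Z$ that has the same initial state and noise.

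*The warm start.* Let $f=\operatorname{sgn}\Lambda$ on $B$ and $f=\operatorname{sgn}\langle\mathbf e,\cdot\rangle$ off $B$. Let
$$Y=\begin{cases}\operatorname{sgn}\Lambda(M_1^nZ_{N-n}),&Z_0\in B,\\ \operatorname{sgn}\langle\mathbf e,F^n(Z_{N-n})\rangle,&Z_0\notin B.\end{cases}$$
On $\mathcal E^c\cap\{Z_0\in B\}$, the product $Yf(Z_N)$ is the product of signs in (4.6). On $\mathcal E^c\cap\{Z_0\notin B\}$, it equals $1$ except with probability at most $D/r_0=\eta$, by (4.3). Hence
$$\mathbb E[Yf(Z_N)]\ge\tfrac2\pi\arccos\vartheta-10\eta,$$
and (4.2) gives the first half of (4.5).

*The start at the mode.* Let $A=B\cap\{|\Lambda|\le\vartheta\}$, and let $g$ be a standard normal variable. Then
$$\delta_0Q^n(A)\ge\mathbb P(|g|\le1)-\eta,\qquad\Pi(A)\le\mathbb P(|g|\le\vartheta)+4\eta.$$
The normal density exceeds $\frac15$ on $[-1,1]$, so the two Gaussian probabilities differ by at least $\frac25(1-\vartheta)\ge\frac15(1-\vartheta^2)$. This completes the proof of (4.5).

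If $d\ge3$, the third coordinate pair is exactly the chain on $x^2/2$. Let $\Lambda$ act on that pair and let $B$ be the whole space. Then (4.5) holds with $\eta=0$ for every $R$, and letting $N\to\infty$ gives $\eta_R=0$. ∎

### 4.5. Proofs of Corollary 1.2 and Theorem 1.4

*Proof of Corollary 1.2.* We have $\log(1/q)<2C_\star/(\kappa-C_\star)$. So $\frac1\pi\arcsin(q^n)>\varepsilon$ for each of the finitely many $n\ge1$ up to the first stated bound, and $q^{2n}/5>\varepsilon$ for each $n\ge1$ up to the second. For large $R$, the corresponding lower bounds in both (Q) and (C) exceed $\varepsilon$ at these times. Take the target $U_R$. ∎

*Proof of Theorem 1.4.* (i) Take $U$ from Proposition 4.2 with $H=h$. For $t\in[0,1]$, let $\Pi_t$ be the invariant law for the potential $(1-t)|x|^2/2+tU_R$. By Lemma 2.3, it is unique and satisfies $W_2(\delta_0,\Pi_t)\le CR$. Tightness, uniqueness and the continuity of the step in $(t,z)$ show that $t\mapsto\Pi_t$ is weakly continuous.

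Choose a continuous $f$ with $\mathbf 1_{B_{c_1R/2}}\le f\le\mathbf 1_{B_{c_1R}}$. For large $R$ we have $\Pi_0f>\frac12$, and (4.1) gives $\Pi_1f<\frac12$. Fix $t$ with $\Pi_tf=\frac12$, and put $\nu=2f\Pi_t$.

Choose $n_0$ such that $\|M_1^n\|\le\frac14$ for all $n\ge n_0$. By (4.4), $\nu Q^nf\ge1-Cne^{-cR^2}$ for $n\ge n_0$. This proves the claim for those $n$. For $n<n_0$, it follows from the monotonicity of $\Delta$ after enlarging $C$.

(ii) Cover all fast parameters by countably many neighborhoods from Lemma 4.1. Run the extension step of Proposition 4.2 indefinitely, using each pair $(W_j,r_j)$ infinitely often and letting the radii tend to infinity. The potentials stabilize on every ball and define $U_\infty\in\mathcal U_\kappa^2$. For a fast parameter, an invariant law would satisfy $\Pi(B_{rS})\le Ce^{-cS^2}$ along a sequence $S\to\infty$, with $r,c,C$ fixed. No probability measure does so. For $d>2$, add Gaussian coordinates. ∎

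## 5. The upper bound and sharpness

*Proof of Corollary 1.3.* The lower bound is Corollary 1.2 with $H=2$.

For the upper bound, take $h=1/(4\sqrt\kappa)$ and $\gamma=4\sqrt\kappa$. We use two known estimates, valid for every $U\in\mathcal U_\kappa^d$ with universal $c,C>0$. By [2, Theorem 5.1], the invariant law is unique and
$$\|\delta_zQ^n-\Pi\|_{\rm TV}\le C\kappa\bigl(1+W_2(\delta_z,\Pi)\bigr)e^{-cn/\kappa}. \tag{5.1}$$
By [9, Theorem 5.2], applied as in the proof of (5.1) in [2], two chains driven by the same noise satisfy $|Z_n-Z_n'|\le C\sqrt\kappa\,e^{-cn/\kappa}|Z_0-Z_0'|$.

One step moves $z_0=(\arg\min U,0)$ by at most $C\sqrt d$ in $L^2$. Therefore
$$W_2(\delta_{z_0},\Pi)\le\sum_{n\ge0}W_2(\delta_{z_0}Q^n,\delta_{z_0}Q^{n+1})\le C\kappa^{3/2}\sqrt d.$$
If $\nu\le2\Pi$, then $\int W_2(\delta_z,\Pi)\,\nu(dz)\le3W_2(\delta_{z_0},\Pi)$. Integrating (5.1) gives $\Delta(n)\le C\kappa^{5/2}\sqrt d\,e^{-cn/\kappa}$, which proves the upper bound. ∎

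## 6. Extension to arbitrary splitting schemes

It remains to prove Proposition 3.2 for a general word. There may now be several force evaluations per step, so the heavy-ball reduction is unavailable. We instead perturb a harmonic oscillator whose numerical period is exactly $m$ steps. In this section, implied constants depend only on the scheme.

Since $P_0(y)=2-y+O(y^2)$, for small $\theta>0$ there is $\omega=\theta+O(\theta^3)$ with $P_0(\omega^2)=2\cos\theta$.

**Lemma 6.1.** There are $\theta_0,\epsilon_0\in(0,1]$ with the following property. Suppose that $m$ is even and that
$$\theta=2\pi/m\le\theta_0,\qquad 0<\tau\le\epsilon_0\theta^2,\qquad\lambda:=\omega^2/h^2\in[2,\kappa/2].$$
Then $(h,\tau)$ is resonant.

*Proof.* Use the coordinates $(x,y)\in\mathbb C^2$ with $y=v/\sqrt\lambda$. Let $b_j$ be the weight of the $j$th kick, and let $c_j$ be the total weight of the $\mathsf A$ or $\mathsf U$ letters before it. All estimates below are uniform in $t\in[\frac12,2]$ and $\epsilon_0\le1$.

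*Step 1: a linear model.* At the $j$th kick, use the quadratic potential
$$V_t^{(j)}(re^{i\alpha})=\lambda r^2\Bigl(\frac12-\frac{t\tau}{2\omega}\sin2(\alpha-c_j\theta)\Bigr).$$
This kick is $y\mapsto y-b_j\omega x+it\tau b_je^{2ic_j\theta}\bar x$. Let $L_t$ be the resulting real-linear noise-free step. At $\tau=0$, each letter is $I+O(\theta)$. Since the weights of each type sum to one,
$$L_t(x,y)=M^0(x,y)+\tau\,(0,\ it\bar x-y)+O(\tau\theta),$$
where the remainder is measured in operator norm. The frictionless matrix
$$M^0=I+\theta\begin{pmatrix}0&1\\-1&0\end{pmatrix}+O(\theta^2)$$
has determinant $1$ and trace $2\cos\theta$. Its eigenvalues are thus exactly $e^{\pm i\theta}$, with eigenvectors $(1,\pm i+O(\theta))$. In the coordinates $(u,w)$ of this eigenbasis, $D_t=e^{-i\theta}L_t$ takes the form
$$D_t(u,w)=(u,\,e^{-2i\theta}w)+\frac\tau2\,(t\bar u+t\bar w-u+w)\,(1,-1)+O(\tau\theta).$$

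*Step 2: its spectrum.* Complexify, using the coordinates $(\operatorname{Re}u,\operatorname{Im}u,w,\bar w)$. Then $D_t=\operatorname{diag}(d_k)+\tau E+O(\tau\theta)$, where $E=O(1)$, $E_{12}=E_{21}=0$, and
$$(d_k)=(1,\,1,\,e^{-2i\theta},\,e^{2i\theta}),\qquad(E_{kk})=\Bigl(\frac{t-1}2,\,-\frac{t+1}2,\,-\frac12,\,-\frac12\Bigr).$$
Put $Y_{kl}=E_{kl}/(d_l-d_k)$ if $d_k\ne d_l$, and $Y_{kl}=0$ otherwise. Then $Y=O(1/\theta)$. Since $\tau^2/\theta\le\tau\theta$,
$$(I+\tau Y)^{-1}D_t(I+\tau Y)=\operatorname{diag}(d_k+\tau E_{kk})+O(\tau\theta).$$
The first diagonal entry exceeds the modulus of each of the others by at least $\tau/4-O(\tau\theta)$. For small $\theta_0$, Gershgorin's theorem shows that $D_t$ has a simple, strictly dominant eigenvalue
$$\zeta_t=1+\tau\Bigl(\frac{t-1}2+O(\theta)\Bigr).$$
This eigenvalue is real because $D_t$ is real, and it is analytic in $t$. Since $\zeta_{1/2}<1<\zeta_2$, the function $\zeta_t-1$ changes sign at some $t_*\in(\frac12,2)$.

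The last three rows of the eigenvalue equation show that the last three components of the eigenvector are $O(\theta)$ relative to the first. Also $I+\tau Y=I+O(\theta)$. With the normalization $\operatorname{Re}u=1$, the eigenvector of $D_t$ is therefore
$$z_t=(x_t,y_t)=(1,i)+O(\theta),$$
and it is continuous in $t$.

*Step 3: a single potential.* Let $\alpha_t=\arg x_t=O(\theta)$. Starting from $z_t$, the position at the $j$th kick of the model is $x_t+c_j\omega y_t+O(\theta^2)$. Its argument is
$$\alpha_t+c_j\theta+O(\theta^2). \tag{6.1}$$
Let $\mathcal N=\{c_j\}+\mathbb Z$, and let $4\varsigma$ be the least distance between distinct points of $\mathcal N$. Fix a smooth $\chi$ that equals $1$ on $[-\varsigma,\varsigma]$ and is supported in $(-2\varsigma,2\varsigma)$. Define $V_t(re^{i\alpha})=\lambda r^2(\frac12-\phi_t(\alpha))$, where
$$\phi_t(\alpha)=\frac{t\tau}{2\omega}\sum_{c\in\mathcal N}\chi\Bigl(\frac{\alpha-\alpha_t}\theta-c\Bigr)\sin2(\alpha-c\theta).$$
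The function $\phi_t$ is $\theta$-periodic, and hence $\pi$-periodic because $m$ is even. The summands have disjoint supports, on which the sine is $O(\theta)$. Thus $\|\phi_t\|_{C^2}=O(\tau/\theta^2)=O(\epsilon_0)$. By (3.1), for small $\epsilon_0$ the Hessian of $V_t$ has spectrum in $(\lambda/2,2\lambda)\subset(1,\kappa)$. So $V_t\in\mathcal H$.

By (6.1), for small $\theta_0$ the $j$th kick takes place in the interior of a sector on which $V_t=V_t^{(j)}$. Hence $F_t=L_t$ near $z_t$. The map $F_t$ is homogeneous and commutes with rotation by $\theta$, so
$$F_t^m=(e^{-i\theta}F_t)^m=D_t^m\qquad\text{near }z_t,$$
locally uniformly in $t$. This gives (a) and (b) with $\varrho_t=\zeta_t^m$.

*Step 4: controllability.* For words in $\mathsf U,\mathsf B$, Lemma 2.2(i) applies directly. Otherwise, apply it to an $\mathsf O$ letter and the same letter in the next step. The map $y\mapsto\Theta(y)-\omega y$ has Lipschitz constant $O(\theta^2)$, so $\Theta$ is onto for small $\theta_0$. This gives (c). ∎

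*Proof of Proposition 3.2.* Let $p$ be fast. By Lemma 3.3, we may assume that $|T|\le1+\beta$ on $[1,\kappa]$. The polynomial $y\mapsto T(\kappa y)$ has bounded degree and is bounded by $2$ on $[\frac12,1]$. By equivalence of norms, $\kappa|T'|\le K_1$ on $[0,\kappa]$, where $K_1$ depends only on the scheme. Thus $s=T(0)-T(1)\le K_1/\kappa$, and Lemma 2.1(ii) gives $1-\beta\le K_1/C_\star$.

For large $C_\star$, this forces $\tau\le2(1-\beta)$ and $|P_\tau'(0)|\ge\frac12$. Since $T'(0)=h^2P_\tau'(0)$, we obtain $h^2\kappa\le2K_1$. It follows that $s=P_\tau(0)-P_\tau(h^2)\le K_2h^2$, where $K_2$ depends only on the scheme. A second use of Lemma 2.1(ii) gives
$$\tau\le2K_2h^2\kappa/C_\star.$$

Decrease $\theta_0$ so that $\theta^2/2\le\omega^2\le2\theta^2$ for $\theta\le\theta_0$. Fix $\sigma\in(0,\frac12]$ with $\sigma\sqrt{2K_1}\le\theta_0$. Let $m$ be the least positive even integer with $\theta=2\pi/m\le\sigma h\sqrt\kappa$. Then $\frac12\sigma h\sqrt\kappa\le\theta\le\theta_0$, and so
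$$\frac{\sigma^2\kappa}8\le\frac{\omega^2}{h^2}\le\frac\kappa2,\qquad\tau\le\frac{8K_2}{\sigma^2C_\star}\,\theta^2.$$
Take $C_\star\ge8K_2/(\sigma^2\epsilon_0)$ and $\kappa_\star=\max\{30,\ 2C_\star,\ 16/\sigma^2\}$. Then Lemma 6.1 applies. ∎

## 7. Consequences, scope and open problems

The conjecture in [2, Section 7] concerns fixed tunings that have an invariant law on every target in $\mathcal U_\kappa^2$. For any splitting scheme, Theorem 1.4(ii) shows that this hypothesis alone forces $\rho(M_1)>q$. The convergence rate is then $O(1/\kappa)$ on the standard Gaussian, so the conjecture holds for all splitting schemes in the sense of Section 1.3.

A Lipschitz bound on the Hessian does not remove the obstruction. The potential in Theorem 1.1 has bounded third derivatives, so those of $U_R$ are $O(1/R)$.

As in [2], mixing is measured against the invariant law of the chain. Our results do not bound from below the cost of approximating the Gibbs measure over a finite run. In case (C), the Gibbs measure and the invariant law are nearly mutually singular, by (4.1). On these targets, an accelerated guarantee for approximating the Gibbs measure must therefore be a finite-horizon statement.

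The constant $C_\star$ depends on the word, so schemes whose length grows with $\kappa$ are not covered. The constants $c_0$ and $C_0$ come from compactness and are not explicit. In Theorem 1.1(C), the warm start is shown to be slow for order $\log R$ steps. The exponential bound of Theorem 1.4(i) uses a target that depends on the tuning.

The proofs do not treat randomized or Metropolized schemes. They also use a rotating orbit, and hence need $d\ge2$. We do not know whether a warm-start lower bound of order $\kappa$ holds on the line.
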